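# Numerical Scores or Uniform Letter Grades? A Short Proof of the Micha–Sekar–Shah Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micha, Sekar and Shah compared numerical scoring with uniform letter grading when the grade from one evaluation motivates or demotivates a student in a second. Their main result is that numerical scoring is at least as good when demotivation is the stronger effect, and letter grading is at least as good when motivation is. It assumes uniformly distributed true qualities, together with symmetry, monotonicity and concentration conditions on the scores.

We give a short, self-contained proof of both forms of this result, with the original constants. The proof compares the average lengths of three gaps, using one elementary inequality. In an appendix, we also show that the model-dependent constant in the first form can be replaced by 4, with the other assumptions unchanged.

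## 1 Introduction

A grade reports how a student has done, but it can also change how she does next. Micha, Sekar and Shah [3] model this by letting each student compare her grade with her true quality. A higher grade motivates her and a lower one demotivates her. Under a symmetry assumption, the choice between exact scores and letter grades then comes down to one question:

> *Does rounding a score to the midpoint of its grade interval move it, on average, away from the true quality?*

For an illustration, suppose that scores in $[80,90)$ are reported as $85$, and consider a student of quality $89$. If she scores $83$, rounding reduces the error from $6$ to $4$. If she scores $88$, rounding raises it from $1$ to $4$. In the second case, her score and quality cut the half-interval $[85,90]$ into three gaps, of lengths $3$, $1$ and $1$, and the added error is exactly the first gap. Our proof shows that the first gap takes, on average, a fixed share of the half-interval.

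**Our results.** We reprove Theorems 3 and 4 of [3], the two forms of its main result, and keep their numbers. Both concern two evaluations and a uniform prior. Let $a,b,c$ denote the contributions of the three gaps. Single-peakedness of the scores gives $b\le a$. The single-dippedness assumed in Theorem 3 gives $c\le a+b$, while the strong symmetry assumed in Theorem 4 gives $c=a$. So the first gap takes at least a quarter of the total in one case and a third in the other. These are exactly the shares that the two concentration conditions require.

Appendix B, which is not needed for these proofs, removes the parameter $\gamma$ from Theorem 3.

**Related work.** The only earlier proof we know is the one in [3], and we follow the numbering of its arXiv version. From it we take the reduction to absolute errors, the classification of quality–score pairs, the use of Chebyshev's integral inequality [2], and the exchange of quality and score that brings in $\gamma$.

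The bounds behind Theorem 3 also appear in [3], where they are obtained by computing conditional expectations in eight cases. Here they are instances of one statement about distances, and no conditional or posterior densities are needed.

For Theorem 4, the proof in [3] adds two further subdivisions, two bijections, a second-derivative calculation and a lemma on concave functions. We replace this by exchanging two gaps. The exchange also repairs a step: Lemma 4 of [3] is an upper bound, but it is applied under a minus sign, where a lower bound is needed.

Coarse grades have also been studied as incentives for effort, notably by Dubey and Geanakoplos [1]. We use no results from that literature.

## 2 Model

We recall the model of [3].

**True qualities and scores.** A student's quality $q\in[0,1]$ has prior $\mathcal Q$ with density $f_{\mathcal Q}$. Given $q$, the score model $\mathcal S$ produces a score $s\in[0,1]$ with density $f_{\mathcal S}(s;q)$. The model of [3] also has $\mathbb E[s\mid q]=q$, which we will not need.

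**Grades.** Numerical scoring reports $\mathrm{NS}(s)=s$. For $T\in\mathbb N$ and $\Delta=1/T$, the *grade intervals* are $[k\Delta,(k+1)\Delta)$ for $0\le k<T$. Uniform letter grading $\mathrm{ULG}_T$ reports the midpoint of the grade interval containing $s$. We ignore endpoints and ties, which have probability zero.

**(De)motivation.** Fix coefficients $\alpha_m,\alpha_d\ge0$. Under a grading scheme $B$, the quality changes before the second evaluation by $\alpha_m(B(s)-q)$ if $B(s)\ge q$, and by $\alpha_d(B(s)-q)$ otherwise. The expected change is denoted $\operatorname{perf}(B)$.

**Goal.** Fix any $T\in\mathbb N$. The conclusion we want is the following.

> $(\star)$ $\operatorname{perf}(\mathrm{ULG}_T)-\operatorname{perf}(\mathrm{NS})$ is nonnegative if $\alpha_m>\alpha_d$, nonpositive if $\alpha_m<\alpha_d$, and zero if $\alpha_m=\alpha_d$.

Throughout, we write $m=\mathrm{ULG}_T(s)$, $\;\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and
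$$G=\mathbb E\big[\,|q-m|-|q-s|\,\big].$$

## 3 Theoretical Results

We first reduce $(\star)$ to the inequality $G\ge0$, as in [3].

**Definition 1 (Joint Symmetry).** $\mathcal Q$ and $\mathcal S$ are *jointly symmetric* if the joint density $f_{\mathcal Q}(q)f_{\mathcal S}(s;q)$ is invariant under $(q,s)\mapsto(1-q,1-s)$.

**Theorem 1.** *If $\mathcal Q$ and $\mathcal S$ are jointly symmetric, then*
$$\operatorname{perf}(\mathrm{ULG}_T)-\operatorname{perf}(\mathrm{NS})=\tfrac{\alpha_m-\alpha_d}{2}\,G.$$
*In particular, $G\ge0$ then implies $(\star)$.*

*Proof.* The change in quality is $\frac{\alpha_m+\alpha_d}{2}(B(s)-q)+\frac{\alpha_m-\alpha_d}{2}|B(s)-q|$. For both schemes, the map $(q,s)\mapsto(1-q,1-s)$ negates the first term, so that term has mean zero. ∎

Next, we bound $G$ from below when the density falls as quality and score move apart.

**Definition 2 (Single-Peakedness).** $\mathcal S$ is *ex-ante single-peaked* if, for fixed $q$, the density $f_{\mathcal S}(s;q)$ does not increase as $s$ moves away from $q$ in either direction. It is *ex-post single-peaked* if, for fixed $s$, the density does not increase as $q$ moves away from $s$ in either direction.

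Let $\mathcal D$ be the event that $q$ and $s$ share a grade interval. We split it according to which of $q,s,m$ lies between the other two:

- $\mathcal D^{\rm in}$ if it is $s$;
- $\mathcal D^{\rm out}$ if it is $q$;
- $\mathcal D^{\rm opp}$ if it is $m$.

Thus $\mathcal D^{\rm same}=\mathcal D^{\rm in}\cup\mathcal D^{\rm out}$ is the event that $q$ and $s$ lie in the same half of a grade interval.

On $\mathcal D^{\rm in}$, a walk from $m$ to the outer end $e$ of that half passes first $s$ and then $q$. The three gaps along the way define
$$a=\mathbb E\big[|m-s|;\mathcal D^{\rm in}\big],\qquad b=\mathbb E\big[|s-q|;\mathcal D^{\rm in}\big],\qquad c=\mathbb E\big[|q-e|;\mathcal D^{\rm in}\big],$$
and therefore
$$a+b+c=\tfrac{\Delta}{2}\Pr[\mathcal D^{\rm in}].\tag{1}$$

Our only tool is Lemma 1, proved in two lines in Appendix A. It concerns an interval lying to one side of a point $z$, weighted by a function that falls with the distance from $z$. It says that the average distance to $z$ is at most the distance from $z$ to the center of the interval.

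**Theorem 2.** *Let $\mathcal Q$ be uniform. Let $\mathcal S$ be ex-ante single-peaked, and ex-post single-peaked at least while $q$ stays in the grade interval of $s$. Then*
$$b\le a\qquad\text{and}\qquad G\ge a-\tfrac{\Delta}{4}\Pr[\mathcal D^{\rm opp}].$$

*Proof.* The joint density is $f_{\mathcal S}(s;q)$. In each row below, we fix one of $q,s$ and let the other range over an interval on which $m$ is constant. By single-peakedness, Lemma 1 applies with $z$ the fixed point. It bounds the average of $|q-s|$ over that interval by the last column.

| Event | Fixed point | Range of the other point | Distance from the fixed point to the center of the range |
|---|---|---|---|
| not $\mathcal D$ | $q$ | any grade interval not containing $q$ | $\lvert q-m\rvert$ |
| $\mathcal D^{\rm opp}$ | $q$ | the other half of the grade interval of $q$ | $\lvert q-m\rvert+\Delta/4$ |
| $\mathcal D^{\rm out}$ | $s$ | the segment from $m$ to $s$ | $\frac12\lvert s-m\rvert=\frac12(\lvert q-s\rvert+\lvert q-m\rvert)$ |
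| $\mathcal D^{\rm in}$ | $q$ | the segment from $m$ to $q$ | $\frac12\lvert q-m\rvert=\frac12(\lvert q-s\rvert+\lvert s-m\rvert)$ |

Now integrate over the fixed point. The first and third events contribute nonnegatively to $G$, and the second contributes at least $-\frac\Delta4\Pr[\mathcal D^{\rm opp}]$. The last row gives $b\le\frac12(b+a)$, that is, $b\le a$. Finally, $|q-m|-|q-s|=|s-m|$ on $\mathcal D^{\rm in}$, so this event contributes exactly $a$. ∎

It remains to show that $a\ge\frac\Delta4\Pr[\mathcal D^{\rm opp}]$. The two forms of the main result correspond to two ways of controlling the third gap.

**Definition 3 (Probabilistic Single-Dippedness).** Let $p(x,q)$ be the probability that a student of quality $q$ scores between $q$ and $x$. The model $\mathcal S$ is *probabilistic single-dipped* if, for fixed $x$, this probability does not decrease as $q$ moves away from $x$ in either direction.

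This is the property described in words, and used, in [3]. The inequality printed in Definition 5 there is reversed, and would force $p\equiv0$.

**Theorem 3.** *The comparison $(\star)$ holds under the following assumptions.*

1. *$\mathcal Q$ is uniform.*
2. *$\mathcal Q$ and $\mathcal S$ are jointly symmetric.*
3. *$\mathcal S$ is single-peaked in both senses, and probabilistic single-dipped.*
4. *$\Pr[\mathcal D^{\rm same}]\ge2(\gamma+1)\Pr[\mathcal D^{\rm opp}]$, where $\gamma=\max_{x,y}f_{\mathcal S}(x;y)/f_{\mathcal S}(y;x)$.*

*Proof.* As $q$ moves from a midpoint $m$ to an end $e$ of its grade interval, the weight $\Pr[\mathcal D^{\rm in}\mid q]=p(m,q)$ does not decrease. Applying Lemma 1 with $z=e$ on every half-interval gives
$$c\le\tfrac\Delta4\Pr[\mathcal D^{\rm in}]=\tfrac12(a+b+c).$$
Hence $c\le a+b\le2a$, and (1) yields $4a\ge\frac\Delta2\Pr[\mathcal D^{\rm in}]$.

Exchanging $q$ and $s$ maps $\mathcal D^{\rm in}$ onto $\mathcal D^{\rm out}$, so $\Pr[\mathcal D^{\rm out}]\le\gamma\Pr[\mathcal D^{\rm in}]$. Assumption 4 therefore gives $\Pr[\mathcal D^{\rm in}]\ge2\Pr[\mathcal D^{\rm opp}]$. Thus $a\ge\frac\Delta4\Pr[\mathcal D^{\rm opp}]$, and Theorems 1 and 2 give $(\star)$. ∎

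When the density depends only on the middle gap, the other two gaps are interchangeable.

**Definition 4 (Strong Symmetry).** $\mathcal S$ is *strongly symmetric on* a set of pairs $(q,s)$ if there is a non-increasing function $\ell$ with $f_{\mathcal S}(s;q)=\ell(|s-q|)$ on that set.

**Theorem 4.** *The comparison $(\star)$ holds under the following assumptions.*

1. *$\mathcal Q$ is uniform.*
2. *$\mathcal Q$ and $\mathcal S$ are jointly symmetric.*
3. *$\mathcal S$ is ex-ante single-peaked, and strongly symmetric on $\mathcal D$.*
4. *$\Pr[\mathcal D^{\rm same}]\ge3\Pr[\mathcal D^{\rm opp}]$.*

Theorem 4 of [3] assumes strong symmetry on all of $[0,1]^2$. For a uniform prior this implies Assumptions 2 and 3, so that theorem is a special case. The relaxation to $\mathcal D$ is suggested by a remark in [3].

*Proof.* Strong symmetry gives ex-post single-peakedness within each grade interval, so Theorem 2 applies. In the half-interval with ends $m$ and $e$, the map
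$$(q,s)\mapsto(m+e-s,\;m+e-q)$$
is an area-preserving involution of $\mathcal D^{\rm in}$ that exchanges the first and third gaps. It preserves $|q-s|$, and hence the density. Therefore $c=a$. Together with $b\le a$ and (1), this yields $3a\ge\frac\Delta2\Pr[\mathcal D^{\rm in}]$.

Exchanging $q$ and $s$ gives $\Pr[\mathcal D^{\rm in}]=\frac12\Pr[\mathcal D^{\rm same}]\ge\frac32\Pr[\mathcal D^{\rm opp}]$. Thus $a\ge\frac\Delta4\Pr[\mathcal D^{\rm opp}]$, and Theorems 1 and 2 give $(\star)$. ∎

## 4 Discussion

Both forms of the comparison rest on the same balance. Rounding removes at most $\Delta/4$ of error, on average, from each student in $\mathcal D^{\rm opp}$, and it adds the first gap to the error of each student in $\mathcal D^{\rm in}$. We close with two limits of the argument.

**Non-uniform priors.** The first row of the table keeps $q$ fixed, so it holds for every prior. With Theorem 1, this also recovers Theorem 2 of [3]: under joint symmetry and ex-ante single-peakedness, $(\star)$ holds whenever $\mathcal D$ contributes nonnegatively to $G$. Our bound on that contribution does use uniformity.

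**More evaluations.** After one round of grading, the qualities need not be uniform. The proof therefore does not address the reversal that [3] observes in simulations with many evaluations.

## Appendix A: A Useful Lemma

The following is a special case of Chebyshev's integral inequality [2].

**Lemma 1.** *Let $I$ be a bounded interval with center $u$, and let $z$ be a point not in its interior. If $w:I\to\mathbb R_{\ge0}$ is integrable and non-increasing in $|t-z|$, then*
$$\int_I|t-z|\,w(t)\,dt\le|u-z|\int_I w(t)\,dt.$$

*Proof.* On $I$, the function $\varphi(t)=|t-z|-|u-z|$ is either $t-u$ or $u-t$, so it integrates to zero. Hence $\int_I\varphi w=\int_I\varphi\cdot(w-w(u))$, and the last integrand is nowhere positive. ∎

## Appendix B: An Additional Result

Since $\gamma\ge1$, the constant $2(\gamma+1)$ in Theorem 3 is at least $4$. Using single-dippedness at the ends of the grade intervals, as well as at their midpoints, shows that $4$ is always enough.

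**Theorem 5.** *Under Assumptions 1–3 of Theorem 3, the comparison $(\star)$ holds whenever $\Pr[\mathcal D^{\rm same}]\ge4\Pr[\mathcal D^{\rm opp}]$.*

*Proof.* Put
$$W=\Pr[\mathcal D^{\rm out}],\qquad P=\Pr[\mathcal D^{\rm in}]+\Pr[\mathcal D^{\rm opp}],\qquad \varepsilon=2\Pr[\mathcal D^{\rm opp}]-\Pr[\mathcal D^{\rm in}].$$
Let $G^{\rm out}\ge0$ be the contribution of $\mathcal D^{\rm out}$ to $G$, which we discarded in Theorem 2. The bound $a\ge\frac\Delta8\Pr[\mathcal D^{\rm in}]$ used only Assumptions 1–3, so
$$G\ge G^{\rm out}-\tfrac{\Delta}{8}\varepsilon.$$
We may therefore assume $\varepsilon>0$, and in particular $P>0$. The concentration hypothesis is equivalent to $3W-2P\ge5\varepsilon$, so also $W/P>2/3$.

Let $X=\mathbb E[|q-m|;\mathcal D^{\rm out}]$. On $\mathcal D^{\rm out}$ with $q$ fixed, the score ranges from $q$ to the nearer end $e$ of its grade interval. This segment has length $\frac\Delta2-|q-m|$, so Lemma 1 gives
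$$G^{\rm out}\ge X-\tfrac12\big(\tfrac\Delta2W-X\big)=\tfrac32X-\tfrac\Delta4W.$$

For every $q'$ in the other half of the same grade interval, single-dippedness gives
$$\Pr[\mathcal D^{\rm out}\mid q]=p(e,q)\le p(e,q')=\Pr[\mathcal D^{\rm in}\cup\mathcal D^{\rm opp}\mid q'].$$
Average over $q'$, integrate over the $q$ within distance $t$ of the midpoint, and sum over all half-intervals. This gives $\Pr[\mathcal D^{\rm out},\,|q-m|\le t]\le2Pt/\Delta$, and hence
$$X\ge\int_0^\infty\max\Big\{W-\frac{2Pt}{\Delta},\,0\Big\}\,dt=\frac{\Delta W^2}{4P}.$$
Consequently,
$$G^{\rm out}\ge\frac\Delta8\cdot\frac WP\,(3W-2P)\ge\frac\Delta8\cdot\frac23\cdot5\varepsilon>\frac\Delta8\,\varepsilon.$$
So $G\ge0$, and Theorem 1 gives $(\star)$. ∎
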